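# Approximability of Edge-Induced Vertex-Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge-induced vertex-connectivity of a hypergraph is the least number of hyperedges whose union contains a vertex-cut; no terminals are prescribed. For hypergraphs with $n$ vertices and every fixed $\varepsilon>0$, we approximate it within $12(1+\ln n)$ in polynomial time and within $(2+\varepsilon)(1+\ln n)$ in quasi-polynomial time, and we prove that the factor $(2-\varepsilon)\ln n$ is NP-hard to achieve. If hyperedges may be chosen fractionally, the three factors become $12$, $2+\varepsilon$, and $2-\varepsilon$.

## 1 Introduction

The connectivity of a graph can be computed by separating each pair of vertices in turn and keeping the smallest cut. This loses nothing as long as the problem for a fixed pair can be solved exactly. If it can only be approximated, it is natural to ask whether the freedom to choose the pair can be exploited.

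We study this question for the *edge-induced vertex-cuts* of Samer and Szeider [12]. Here a hypergraph is disconnected by removing vertices, but the price is the number of hyperedges needed to cover them. In a network, this models an attack on lines that disables all stations attached to them. In constraint satisfaction, it is the price of splitting an instance in a hypertree decomposition. We write $\theta(H)$ for the least price of disconnecting a hypergraph $H$, and $\theta^*(H)$ for the variant with fractional covers.

Samer and Szeider proved that computing $\theta$ is NP-hard for graphs and W[2]-hard for hypergraphs. Marx, O'Sullivan, and Razgon [10] showed that the graph case is fixed-parameter tractable. Kenig [6] gave an exact fixed-parameter algorithm for the fractional variant, with the number of cut vertices as the parameter. To our knowledge, the best approximation factors in terms of the number $n$ of vertices are $\mathcal O(\log n)$ for $\theta^*$ and $\mathcal O(\log^2 n)$ for $\theta$. They follow by applying the rounding theorem of Korchemna et al. [7] to a linear relaxation for every pair of vertices.

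We show that the freedom to choose the pair saves a logarithmic factor. The *smallest* value of the relaxation over all pairs can be as low as $\mathcal O(\theta^*/\log n)$. However, the *largest* value over all non-adjacent pairs is always at least $\theta^*/12$. This yields polynomial-time approximations within $12$ for $\theta^*$ and within $12(1+\ln n)$ for $\theta$.

We also determine the best constant for quasi-polynomial algorithms. Unless NP has such algorithms, their approximation threshold is $2$ for $\theta^*$ and $2\ln n$ for $\theta$, which is twice the threshold of SET COVER. For polynomial time, assuming $\mathrm P\ne\mathrm{NP}$, we only locate the constant between $2$ and $12$.

Section 2 fixes the terminology, and Section 3 describes the relaxation. In Section 4, we prove the bound on its largest value. Section 5 contains the two algorithms and the hardness proof. We give applications in Section 6 and open problems in Section 7.

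## 2 Preliminaries

Let $H=(V,E)$ be a hypergraph with $n$ vertices and encoding length $\|H\|$. Its *rank* $r\le n$ is the largest size of an edge. The *primal graph* of $H$ joins two distinct vertices if they lie in a common edge. An *extension* of $H$ is a graph on $V$ that contains the primal graph.

A *separation* of a graph is a partition $(A,S,B)$ of its vertices such that $A$ and $B$ are non-empty and no edge joins $A$ to $B$. The set $S$ is then a *vertex-cut*. Separations and vertex-cuts of $H$ are those of its primal graph, so a vertex-cut of an extension is also one of $H$. We assume that the primal graph is connected and not complete; otherwise our problems are trivial or undefined.

A vector $x\in\mathbb R_{\ge0}^E$ *covers* $y\in\mathbb R_{\ge0}^V$ if $\sum_{e\ni w}x_e\ge y_w$ for all $w\in V$. Its *weight* is $\sum_e x_e$, and $\rho^*(y)$ is the least weight of a cover of $y$. The function $\rho^*$ is monotone, homogeneous, and subadditive. For $S\subseteq V$, let $\rho^*(S)$ be its value at the indicator vector of $S$, and let $\rho(S)$ be the least number of edges whose union contains $S$.

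**Definition 1 (Edge-Induced Vertex-Connectivity).** *We put $\theta(H)=\min_S\rho(S)$ and $\theta^*(H)=\min_S\rho^*(S)$, where $S$ ranges over the vertex-cuts of $H$.*

A set of edges whose union contains a vertex-cut is an *edge-induced vertex-cut*. Clearly $\theta^*\le\theta$. The greedy algorithm covers any set $S$ with at most $(1+\ln r)\rho^*(S)$ edges [9]. Hence a vertex-cut $S$ with $\rho^*(S)\le c\,\theta^*$ yields an edge-induced vertex-cut of size at most $c(1+\ln r)\theta$. All our algorithms are deterministic and return cuts.

## 3 Vertex-Cuts and Layouts

In this section, we express the fractional separators of [7] in terms of intervals. This form allows us to multiply and to average solutions.

**Definition 2 (Layout).** *A* layout *$I$ of an extension $G$ assigns to each vertex $w$ a closed interval $I_w=[a_w,b_w]$ such that adjacent vertices of $G$ have intersecting intervals. We write $|I|$ for the vector of lengths $b_w-a_w$ and put $\operatorname{cost}(I)=\rho^*(|I|)$.*

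*For disjoint $P,Q\subseteq V$, a $(P,Q)$-layout is a layout within $[0,1]$ with $I_w=\{0\}$ for $w\in P$ and $I_w=\{1\}$ for $w\in Q$. The least cost of a $(P,Q)$-layout is $\varphi_G(P,Q)$; it is infinite if there is none.*

We omit braces around single vertices and write $\varphi_H$ if $G$ is the primal graph. The additional edges of an extension only restrict the layouts; covers always use the edges of $H$. Two intervals $I_u,I_w$ intersect if and only if $a_u\le b_w$ and $a_w\le b_u$, so optimal layouts can be found by linear programming. We will use three elementary facts.

- **(L1)** A separation $(A,S,B)$ of $G$ gives an $(A,B)$-layout of cost $\rho^*(S)$, by assigning $[0,1]$ to the vertices of $S$.
- **(L2)** For a layout $I$ and a real number $\tau$, let $S_\tau(I)=\{w\mid a_w<\tau\le b_w\}$. No edge joins $\{w\mid b_w<\tau\}$ to $\{w\mid a_w\ge\tau\}$. If both sets are non-empty, then $S_\tau(I)$ is a vertex-cut.
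- **(L3)** For every $e\in E$, the intervals $I_w$ with $w\in e$ intersect pairwise and therefore have a common point.

Korchemna et al. [7] showed that the relaxation has a logarithmic gap for fixed terminals. The following example shows that minimizing over all pairs does not remove this gap.

*Example 1.* Take a vertex $(p,a)$ for all binary words $p,a$ with $|p|=h$ and $|a|\le h$. Assign to it the closed dyadic subinterval of $[0,1]$ given by the first $|a|$ bits of $p$. Add vertices $s$ and $t$ with intervals $\{0\}$ and $\{1\}$. The edges are all pairs of vertices with intersecting intervals, and the sets $e_{p,b}=\{(p,a)\mid a\text{ is a prefix of }b\}$ for $|p|=|b|=h$. Weight $2^{-h}$ on each $e_{p,b}$ covers all lengths, so $\varphi_H(s,t)\le2^h$.

After removing a vertex-cut $S$, the remaining intervals miss some irrational $\xi\in(0,1)$. Hence, for each $0\le i<h$, the set $S$ contains the $2^{h-1}$ vertices $(p,a)$ for which $|a|=i$ and the longest common prefix of $p$ and the binary expansion of $\xi$ has length $i$. No edge contains more than two of these $h2^{h-1}$ vertices. Thus $\theta^*(H)\ge h2^{h-2}=\Omega(\log n)\cdot\varphi_H(s,t)$.

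## 4 The Best-Connected Pair

We now show that the gap is bounded if *every* non-adjacent pair has a cheap layout. The idea is to use one layout to split another into two parts, which share the old cover between them.

For layouts $I$ and $J$ within $[0,1]$, with $I_w=[a_w,b_w]$ and $J_w=[p_w,q_w]$, define the product $I\cdot J$ by $(I\cdot J)_w=[a_wp_w,b_wq_w]$.

**Lemma 1.** *The product $I\cdot J$ is a layout. If $x$ covers $|I|$ and $\pi_e\in\bigcap_{w\in e}J_w$ for all $e\in E$, then*
$$\operatorname{cost}(I\cdot J)\le\sum_{e\in E}x_e\pi_e+\operatorname{cost}(J).$$

*Proof.* For adjacent $u$ and $w$, the product of a point of $I_u\cap I_w$ and a point of $J_u\cap J_w$ lies in both new intervals. The new length at $w$ is
$$(b_w-a_w)p_w+b_w(q_w-p_w)\le\sum_{e\ni w}x_e\pi_e+(q_w-p_w),$$
since $p_w\le\pi_e$ whenever $w\in e$. The claim follows by subadditivity. □

**Theorem 1.** *Let $G$ be a non-complete extension of $H$ such that $\varphi_G(u,v)\le k$ for all distinct non-adjacent vertices $u,v$ of $G$. Then a vertex-cut $S$ of $G$ with $\rho^*(S)\le12k$ can be found in polynomial time.*

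*Proof.* We maintain vertices $z,c$ and a $(z,c)$-layout $I$ of cost at most $3k$. Initially, we take an optimal layout for any non-adjacent pair. Write $I_w=[a_w,b_w]$, and call $\{w\mid a_w>0\}$ the *support* of $I$.

Suppose that some vertex $v\ne c$ is not adjacent to $c$ and has $a_v\ge1/2$. Let $J$ be a $(c,v)$-layout of cost at most $k$. Let $1-J$ be the image of $J$ under $\xi\mapsto1-\xi$, and let $\bar I$ be the image of $I$ under $\xi\mapsto\min(2\xi,1)$. Both are layouts. Put
$$I'=I\cdot(1-J),\qquad I''=\bar I\cdot J.$$
Then $I'$ is a $(z,c)$-layout and $I''$ is a $(z,v)$-layout. Their supports are contained in that of $I$. Both inclusions are proper, since $I'_v=I''_c=\{0\}$.

Let $x$ be a cover of $|I|$ of weight at most $3k$, so that $2x$ covers $|\bar I|$. Choose points $\pi_e$ for $J$ by (L3), and put $\mu=\sum_e x_e\pi_e$. Lemma 1, with the points $1-\pi_e$ and $\pi_e$ respectively, gives
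$$\operatorname{cost}(I')\le(3k-\mu)+k,\qquad\operatorname{cost}(I'')\le2\mu+k.$$
If $\mu\ge k$, we replace $I$ by $I'$. Otherwise, we replace $I$ by $I''$ and $c$ by $v$. In both cases the cost remains at most $3k$.

Since the support shrinks, there are at most $n$ such steps. Each step multiplies endpoints by numbers of polynomial encoding length, so the process takes polynomial time.

At the end, every vertex $w$ with $a_w\ge1/2$ is equal or adjacent to $c$, and hence has $b_w=1$. By (L2), the set $S=S_{3/4}(I)$ is a vertex-cut separating $z$ from $c$. Let $w\in S$. Either $a_w<1/2$ and $b_w\ge3/4$, or $a_w<3/4$ and $b_w=1$. In both cases $b_w-a_w>1/4$. Hence $\rho^*(S)\le4\operatorname{cost}(I)\le12k$. □

## 5 The Complexity of Approximating Minimum Cuts

We first review the known bounds. Covering a minimum-cardinality vertex-cut with one edge per vertex approximates both $\theta$ and $\theta^*$ within $r$, since $|S|\le r\rho^*(S)$. For graphs, Li et al. [8] obtain the factor $2$ even if the edges have to form a matching. The rounding theorem of [7] loses a factor $\mathcal O(\log n)$, and the greedy algorithm loses a further $1+\ln r$.

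On the negative side, the reduction from SET COVER in [12] preserves the optimum, so it transfers the lower bound of Dinur and Steurer [3] to $\theta$. Computing $\theta^*$ exactly is NP-hard [6]. Table 1 compares these bounds with ours.

| | $\theta^*$ | $\theta$ |
|---|:---:|:---:|
| Polynomial time, known | $\min(r,\mathcal O(\log n))$ | $\min(r,\mathcal O(\log n\log r))$ |
| Polynomial time, Theorem 2 | $12$ | $12(1+\ln r)$ |
| Quasi-polynomial time, Theorem 3 | $2+\varepsilon$ | $(2+\varepsilon)(1+\ln r)$ |
| NP-hard, known | exact value | $(1-\varepsilon)\ln n$ |
| NP-hard, Theorem 4 | $2-\varepsilon$ | $(2-\varepsilon)\ln n$ |

**Table 1.** Approximation factors

The polynomial algorithm repeatedly joins a best-connected pair. This scheme follows the mincut algorithm of Stoer and Wagner [13], which merges well-connected pairs, and the edge additions in Bodlaender's treewidth algorithm [2].

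**Theorem 2.** *In polynomial time, $\theta^*$ can be approximated within $12$ and $\theta$ within $12(1+\ln r)$.*

*Proof.* Let $G_0$ be the primal graph. As long as $G_i$ is not complete, let $k_i$ be the maximum of $\varphi_{G_i}(u,v)$ over its non-adjacent pairs, and obtain $G_{i+1}$ by joining a pair that attains the maximum. Apply Theorem 1 to a graph $G_i$ for which $k_i$ is smallest.

It suffices to show that $\min_i k_i\le\theta^*$. Let $(A,S,B)$ be a separation of $H$ with $\rho^*(S)=\theta^*$. Since the last graph is complete, there is a first index $j$ such that the edge $uv$ added to $G_j$ joins $A$ to $B$. Then $(A,S,B)$ is still a separation of $G_j$. By (L1), we have $k_j=\varphi_{G_j}(u,v)\le\theta^*$. □

### 5.1 A Quasi-Polynomial Algorithm

To lower the constant, we replace pairs by sets of logarithmic size. In this subsection, all layouts are layouts of the primal graph. Fix $k>0$ and $0<\delta\le1/4$, and put
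$$d=\lceil8\delta^{-4}(1+\ln n)\rceil.$$

**Definition 3 (Shattered Set).** *Let $P,Q\subseteq V$ be disjoint. A set $D\subseteq V\setminus(P\cup Q)$ is* shattered over *$(P,Q)$ if $\varphi_H(P\cup D',\,Q\cup(D\setminus D'))\le k$ for all $D'\subseteq D$. It is* shattered *if it is shattered over $(\emptyset,\emptyset)$.*

Subsets of shattered sets are shattered. A large shattered set yields a cut directly. The final integration step of the following proof adapts the threshold rounding of [7].

**Lemma 2.** *Given a shattered set $D$ of size $d$, a vertex-cut $S$ with $\rho^*(S)\le(2+9\delta)k$ can be found in time $2^{\mathcal O(d)}\|H\|^{\mathcal O(1)}$.*

*Proof.* Rescale $[0,1]$ to $[-1,1]$. For each $\sigma\in\{-1,1\}^D$, we obtain a layout $I^\sigma$ within $[-1,1]$ such that $I^\sigma_i=\{\sigma_i\}$ for all $i\in D$, and a cover $x^\sigma$ of $|I^\sigma|$ of weight at most $2k$. By (L3), choose $\pi_e(\sigma)\in\bigcap_{w\in e}I^\sigma_w$. With $\sigma$ uniformly distributed, define for $i\in D$
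$$K^i_w=\mathbb E[\sigma_iI^\sigma_w],\qquad\pi^i_e=\mathbb E[\sigma_i\pi_e(\sigma)],\qquad x=\mathbb E[x^\sigma].$$
Here $-[a,b]=[-b,-a]$, and intervals are averaged by averaging their endpoints.

Each $K^i$ is a layout, and $\pi^i_e\in K^i_w$ whenever $w\in e$. Its length vector $y=\mathbb E|I^\sigma|$ does not depend on $i$ and is covered by $x$. Moreover, $K^i_i=\{1\}$ and $K^i_j=\{0\}$ for $j\in D\setminus\{i\}$. By (L2), $S_\tau(K^i)$ is a vertex-cut for every $\tau\in(1-\delta,1]$.

The set $Z=\{w\mid y_w\ge1-2\delta\}$ satisfies
$$\rho^*(Z)\le\frac{2k}{1-2\delta}\le(2+8\delta)k.$$
It remains to find $i$ and $\tau$ with $\rho^*(S_\tau(K^i)\setminus Z)\le\delta k$.

The functions $\sigma\mapsto\sigma_i$ are orthonormal, so Bessel's inequality gives $\sum_i(\pi^i_e)^2\le1$ for every edge $e$. Thus each edge lies in at most $\delta^{-2}$ of the sets $E_i=\{e\mid\pi^i_e\ge\delta\}$. We can therefore fix $i$ with
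$$\sum_{e\in E_i}x_e\le\frac{2k}{\delta^2d}.$$

Put $\eta=\delta/(2n)$. Let $\Omega$ consist of those $\tau\in(1-\delta,1]$ that lie in no interval $K^i_w$ of length less than $\eta$. Then $\Omega$ has measure at least $\delta/2$.

Let $\tau\in\Omega$, $w\in S_\tau(K^i)\setminus Z$, and $e\ni w$. The left endpoint of $K^i_w$ exceeds $(1-\delta)-(1-2\delta)=\delta$, so $e\in E_i$. Since $K^i_w$ contains both $\tau$ and $\pi^i_e$, we also have $y_w\ge\max(\eta,|\tau-\pi^i_e|)$. Consequently, the weights
$$\frac{x_e}{\max(\eta,|\tau-\pi^i_e|)}\qquad(e\in E_i)$$
cover $S_\tau(K^i)\setminus Z$. The integral of $1/\max(\eta,|\tau-\pi^i_e|)$ over an interval of length $\delta$ is at most $2+2\ln(\delta/(2\eta))=2(1+\ln n)$. Hence some $\tau\in\Omega$ satisfies
$$\rho^*(S_\tau(K^i)\setminus Z)\le\frac2\delta\cdot2(1+\ln n)\cdot\frac{2k}{\delta^2d}\le\delta k.$$
For each $i$ there are only $\mathcal O(n)$ different sets $S_\tau(K^i)$, and we try them all. □

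If there is no large shattered set, we can guess the two sides of an optimal cut. The next proof is the halving argument of Alon, Hanneke, Holzman, and Moran [1] for partial concept classes. In our setting it becomes an algorithm, because shattering can be tested by linear programming.

**Lemma 3.** *Suppose that no set of size $d$ is shattered and that $\theta^*\le k$. Then a vertex-cut $S'$ with $\rho^*(S')\le2k$ can be found in time $n^{\mathcal O(d\log n)}\|H\|^{\mathcal O(1)}$.*

*Proof.* Let $\operatorname{sh}(P,Q)$ be the number of sets shattered over $(P,Q)$. All these sets have size less than $d$. Hence $\operatorname{sh}(P,Q)\le n^d$, and this number can be computed by solving $n^{\mathcal O(d)}$ linear programs. For $v\notin P\cup Q$,
$$\operatorname{sh}(P\cup\{v\},Q)+\operatorname{sh}(P,Q\cup\{v\})\le\operatorname{sh}(P,Q).\tag{1}$$
Indeed, a set $D$ counted on the left is also counted on the right. If it is counted twice on the left, then $D\cup\{v\}$ is counted on the right as well.

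Given $M\subseteq V$, we assign each vertex to a left or a right side as follows. Start with $P=Q=\emptyset$ and process the vertices in a fixed order. The current vertex $v$ *prefers* the left side if the first term in (1) is at least the second, and the right side otherwise. If $v\notin M$, assign it to its preferred side and leave $P,Q$ unchanged. If $v\in M$, assign it to the other side, and add it to $P$ if that side is the left one and to $Q$ otherwise. By (1), each vertex of $M$ at least halves $\operatorname{sh}(P,Q)$. Let $L_M$ be the resulting left side.

Now let $(A,S,B)$ be a separation with $\rho^*(S)\le k$. Define $M$ during the process by including the vertices of $A$ that prefer the right side and the vertices of $B$ that prefer the left side. Then $A\subseteq L_M$ and $B\cap L_M=\emptyset$. Throughout, $P\subseteq A$ and $Q\subseteq B$, so the empty set is shattered over $(P,Q)$ by (L1). Thus $\operatorname{sh}(P,Q)\ge1$, and it follows that $|M|\le d\log_2n$.

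We try all sets $M$ of at most this size and all $s\in L_M$ and $t\notin L_M$. For each choice, we minimize $\rho^*(y)$ subject to $y\ge0$, $y_s=y_t=0$, and
$$y_u+y_v\ge1\quad\text{for all adjacent }u\in L_M,\ v\notin L_M.$$
If this is feasible, we round as for vertex cover [5]: the set $S'=\{w\mid y_w\ge1/2\}$ separates $s$ from $t$, and $\rho^*(S')\le2\rho^*(y)$. For the set $M$ defined above and $s\in A$, $t\in B$, the indicator vector of $S$ is feasible. For this choice, $\rho^*(S')\le2k$. □

**Theorem 3.** *For every $0<\varepsilon\le1$, in time $n^{\mathcal O(\varepsilon^{-4}\log^2n)}\|H\|^{\mathcal O(1)}$, one can approximate $\theta^*$ within $2+\varepsilon$ and $\theta$ within $(2+\varepsilon)(1+\ln r)$.*

*Proof.* Put $\delta=\varepsilon/12$. Since $1\le\theta^*\le n$, we try all powers $k$ of $1+\delta$ between $1$ and $(1+\delta)n$. For each $k$, we search exhaustively for a shattered set of size $d$ and run the algorithm of Lemma 2 or Lemma 3 accordingly. We return the best cut found. One of the values satisfies $\theta^*\le k\le(1+\delta)\theta^*$, and $(2+9\delta)(1+\delta)\le2+\varepsilon$. □

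### 5.2 Hardness of Approximation

We now show that the factor $2$ cannot be avoided. We use three polynomial-time reductions from 3SAT.

**(R1)** (Guruswami and Lee [4].) For all integers $\ell,q\ge2$ there are $\gamma>0$ and a reduction that produces an $\ell q$-uniform hypergraph $\Gamma$ with the following properties. If the formula is satisfiable, then $\Gamma$ has a vertex $q$-colouring in which every edge contains every colour at least $\ell-1$ times. Otherwise, every vertex set of measure at least $1/2$ contains at least a $\gamma$-fraction of the edges. We regard the edges as a list of tuples; edge weights can be replaced by repetitions at the expense of a smaller $\gamma$.

**(R2)** (Dinur and Steurer [3], using Moshkovitz [11].) For every $\varepsilon>0$ there is a reduction that produces a SET COVER instance $(U,\mathcal F)$ and a number $\beta$. The optimum is at most $\beta$ if the formula is satisfiable, and at least $(1-\varepsilon)\beta\ln|U|$ otherwise. In this construction, padding the formula makes $|U|$ exceed any prescribed polynomial in the original formula size.

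**(R3)** (Trevisan [14].) For every sufficiently large constant $b$, there is such a reduction with sets of size at most $b$ and with the gap $\ln b-\mathcal O(\ln\ln b)$ in place of $(1-\varepsilon)\ln|U|$.

In our construction, the primal graph consists of two cliques and some edges between them. A good colouring gives a cut that pays about one unit in each clique. Without it, every cut pays about $1/\xi$ in one clique and $1/(1-\xi)$ in the other for some $\xi\in(0,1)$, and hence about four units or more.

**Lemma 4.** *For every $0<\varepsilon<1$ there is a constant $C$ such that the following holds. Given a 3SAT formula and a SET COVER instance $(U,\mathcal F)$ with optimum $\mathrm{opt}\ge1$, one can construct in polynomial time a hypergraph $H$ and a number $\alpha>0$ such that:*

*(i) if the formula is satisfiable, then $\theta(H)\le\alpha\cdot\mathrm{opt}$;*

*(ii) otherwise, $\theta(H)\ge(2-\varepsilon)\alpha\cdot\mathrm{opt}$ and $\theta^*(H)\ge(2-\varepsilon)\alpha$.*

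*The rank of $H$ is at most $C\max_{F\in\mathcal F}|F|$. The number of vertices is at most $|U|$ times a polynomial in the size of the formula.*

*Proof.* Choose $q\ge3$ such that $2(1-1/q)\,q^2/(q+1)^2\ge2-\varepsilon$. Apply (R1) with $\ell=q^2$, so that every edge of $\Gamma$ has $q^3$ entries. Choose $m$ with $(1-\gamma)^m\le1/q$. A *group* is a sequence $g=(f_1,\dots,f_m)$ of edges of $\Gamma$. Let $N$ be the number of groups.

For every group $g$, every $1\le j\le q-1$, and every $1\le i\le m$, we create two blocks of new *points*:

- a *left block* $L(g,j,i)$, with $q!/j$ points of *type* $(j,v)$ for each entry $v$ of $f_i$;
- a *right block* $R(g,j,i)$, with $q!/(q-j)$ points of type $(j,v)$ for each entry $v$ of $f_i$.

Let $W$ be the set of all points. A *transversal* of $g$ consists either of one point from each left block of $g$, or of one point from each right block of $g$. Every group has a constant number of transversals.

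The vertex set of $H$ is $(W\times U\times\{1,2\})\cup\{s,t\}$. Vertices inherit their side and type from their point. The vertex $s$ is left, the vertex $t$ is right, and these two have no type. There are two kinds of edges:

- a *large* edge $T\times F\times\{1,2\}$ for every transversal $T$ and every $F\in\mathcal F$;
- a *small* edge of size two for every pair of vertices that have the same side or the same type.

The bounds on rank and size hold with $C=2(q-1)m$. Each side is a clique, and vertices on different sides are adjacent exactly if they have the same type. Hence a vertex-cut must contain, for each type, all left vertices or all right vertices of that type. Conversely, every such set that avoids $s$ and $t$ is a vertex-cut. Put
$$\alpha=2N(q^2+q)\,q!.$$

For (i), take a colouring with colours $1,\dots,q$ as in (R1). Select the left points of type $(j,v)$ if the colour of $v$ is at most $j$, and the right points of this type otherwise. The vertices belonging to selected points form a vertex-cut.

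In an edge of $\Gamma$, any $j$ colours together occupy at most
$$q^3-(q-j)(q^2-1)=jq^2+q-j\le j(q^2+q)$$
entries. We apply this to the first $j$ colours for left blocks and to the last $q-j$ colours for right blocks. It follows that every block contains at most $(q^2+q)q!$ selected points. That many transversals cover the selected points on one side of one group, so $\alpha$ transversals cover all selected points. Their products with the sets of an optimal set cover prove (i).

For (ii), let $S$ be any vertex-cut. Call a point $w$ *deleted* if $\{w\}\times U\times\{1,2\}\subseteq S$. We first find a set $X$ of at least $(2-\varepsilon)\alpha$ deleted points that meets every transversal at most once.

Fix $j$. For each vertex $v$ of $\Gamma$, all left points or all right points of type $(j,v)$ are deleted. One of the two alternatives holds for a set of vertices $v$ of measure at least $1/2$. Declare $j$ to be *left* or *right* accordingly.

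If $j$ is left, then by (R1) and the choice of $m$, at least $(1-1/q)N$ groups $g$ have a block $L(g,j,i)$ consisting of deleted points. Let $X_j$ be the union of one such block for each of these groups. If $j$ is right, define $X_j$ in the same way from right blocks. With $\Lambda=(1-1/q)Nq^3q!$, we obtain
$$|X_j|\ge\Lambda/j\ \text{ if $j$ is left},\qquad|X_j|\ge\Lambda/(q-j)\ \text{ if $j$ is right}.$$

If $1$ is left or $q-1$ is right, let $X$ be the corresponding set $X_j$; it has size at least $\Lambda$. Otherwise, there is a right index $j$ such that $j+1$ is left. Then we put $X=X_j\cup X_{j+1}$ and use $\frac1{q-j}+\frac1{j+1}\ge\frac4{q+1}$. In both cases, $X$ meets every transversal at most once, and
$$|X|\ge\frac{4\Lambda}{q+1}=2\Bigl(1-\frac1q\Bigr)\frac{q^2}{(q+1)^2}\,\alpha\ge(2-\varepsilon)\alpha.$$

For any $u\in U$, each edge of $H$ contains at most two of the $2|X|$ vertices of $X\times\{u\}\times\{1,2\}$. Hence $\rho^*(S)\ge|X|$.

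Finally, consider an integral cover of $S$. For $w\in X$, let $c_w$ be the number of its large edges whose transversal contains $w$. Let $d_w$ be the number of elements of $U$ missed by the sets $F$ of these edges. Then $c_w+d_w\ge\mathrm{opt}$. The cover has at least $\sum_{w\in X}c_w$ large edges. Its large edges leave at least $2\sum_{w\in X}d_w$ vertices of $S$ uncovered, so it also has at least $\sum_{w\in X}d_w$ small edges. Hence $\rho(S)\ge|X|\cdot\mathrm{opt}$. □

**Theorem 4.** *For every $0<\varepsilon<1$, it is NP-hard to approximate*

*(i) $\theta^*$ within $2-\varepsilon$, even if the rank is bounded by a constant depending on $\varepsilon$;*

*(ii) $\theta$ within $(2-\varepsilon)\ln n$;*

*(iii) $\theta$ within $(2-\varepsilon)\ln r$ on hypergraphs of rank at most $r$, for every fixed $r$ that is sufficiently large in terms of $\varepsilon$.*

*Proof.* For (i), apply Lemma 4 with a one-element universe and use $\theta^*\le\theta$.

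For (ii), apply Lemma 4 to a formula and to the instance that (R2) produces from a padded copy of the same formula. With enough padding, $n\le|U|^{1+\varepsilon}$. If the formula is satisfiable, then $\theta\le\alpha\beta$. Otherwise,
$$\theta\ge\frac{(2-\varepsilon)(1-\varepsilon)}{1+\varepsilon}\,\alpha\beta\ln n.$$

For (iii), use (R3) with $b=\lfloor r/C\rfloor$ instead. Since $C$ does not depend on $r$, the gap is $(2-\varepsilon)(1-o(1))\ln r$. As $\varepsilon$ was arbitrary, (ii) and (iii) follow. □

**Corollary 1.** *Assume that not all problems in NP can be solved in quasi-polynomial time. Then the infimum of the constants $c$ for which $\theta$ has a quasi-polynomial $c(1+\ln n)$-approximation is $2$. The same holds for $c$-approximations of $\theta^*$.*

## 6 Applications

In network reliability, one would like high connectivity to guarantee many routes that cannot be attacked together. For non-adjacent vertices $s,t$, let a *flow* assign a weight $f_R\ge0$ to each $s$-$t$-path $R$ in the primal graph such that
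$$\sum_R f_R\,|e\cap\operatorname{int}(R)|\le1\qquad\text{for all }e\in E.$$
Here $\operatorname{int}(R)$ is the set of inner vertices of $R$. Disabling the intermediate stations on one line then destroys at most one unit of flow. Theorem 1 gives the following substitute for Menger's theorem.

**Corollary 2.** *Every connected hypergraph with a vertex-cut has two non-adjacent vertices that are joined by a flow of total weight at least $\theta^*/12$.*

*Proof.* By Theorem 1, some non-adjacent pair $s,t$ has $\varphi_H(s,t)\ge\theta^*/12$. For $x\in\mathbb R^E_{\ge0}$, give each $w\ne s,t$ the length $y_w=\sum_{e\ni w}x_e$, and put $y_s=y_t=0$. By linear programming duality, the maximum flow equals the least weight of an $x$ under which every $s$-$t$-path has length at least $1$.

For such an $x$, let $\Delta_w$ be the length of a shortest path from $s$ to $w$, including $w$. The intervals $[\min(1,\Delta_w-y_w),\min(1,\Delta_w)]$ form an $(s,t)$-layout whose lengths are covered by $x$. Hence the maximum flow is at least $\varphi_H(s,t)$. □

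The pair cannot be prescribed. In Example 1, the cover of the given layout is feasible for the same dual program, so the flow between $s$ and $t$ is only $\mathcal O(\theta^*/\log n)$.

In constraint satisfaction, splitting an instance along a vertex-cut $S$ requires a table of assignments to $S$. For a fixed hypergraph and relations with at most $M$ tuples, the worst-case size of this table is $\Theta(M^{\rho^*(S)})$; see [6]. Thus $\theta^*$ is the best exponent that a single split can achieve. Theorem 2 approximates this exponent within a constant, with no restriction on the arity of the constraints or on the size of $S$. The split need not be balanced, so this does not by itself approximate hypertree-width.

## 7 Conclusion

We showed that edge-induced vertex-connectivity has a polynomial-time $\mathcal O(\log n)$-approximation and that its fractional variant has a constant-factor approximation. Both are optimal up to a constant factor unless $\mathrm P=\mathrm{NP}$. For quasi-polynomial time, the thresholds are $2\ln n$ and $2$, unless NP has quasi-polynomial algorithms.

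It remains open whether the factor $2+\varepsilon$ for $\theta^*$ can be reached in polynomial time, and what the best constant in Theorem 1 is. For ordinary graphs, our algorithms do not improve on the simple factor $2$.

## References

1. N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proc. FOCS*, 2021. arXiv:2107.08444.
2. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.
3. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014. arXiv:1305.1979.
4. V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. In *Proc. SODA*, 2015. ECCC TR14-043.
5. D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.* 11, 1982.
6. B. Kenig. Exact minimum fractional-cover separator in FPT time. arXiv:2612.20689, 2026.
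7. V. Korchemna, D. Lokshtanov, S. Saurabh, V. Surianarayanan, and J. Xue. Efficient approximation of fractional hypertree width. In *Proc. FOCS*, 2024. arXiv:2409.20172.
8. H. Li, Q. Wang, J. Liu, and Y. Gao. Complexity and algorithm for the matching vertex-cutset problem. arXiv:2501.13217, 2025.
9. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.
10. D. Marx, B. O'Sullivan, and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Trans. Algorithms* 9, 2013.
11. D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* 11, 2015.
12. M. Samer and S. Szeider. Complexity and applications of edge-induced vertex-cuts. arXiv:cs/0607109, 2006.
13. M. Stoer and F. Wagner. A simple min-cut algorithm. *J. ACM* 44, 1997.
14. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC*, 2001.
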